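\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\Gk}{\mathfrak{G}_k}
\newcommand{\Om}{{\bm{\Omega}}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\op}{\mathrm{op}}

\title{RIP Guarantees for Sketching Operators\\ on Mixture Models without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In compressive mixture modeling, the Restricted Isometry Property (RIP) has been established for mixtures of $k$ well separated translates of one distribution on $\R^d$. In that setting, Belhadji and Gribonval use about $k^2d$ random Fourier features. We remove the separation assumption and allow each component its own unknown covariance. Plain random Fourier features followed by a Gaussian projection satisfy the RIP with any constant $\delta$ on \emph{all} $k$-mixtures with bounded parameters. The sketch size is $\mathcal{O}(\delta^{-2}kp)$ times one logarithm, where $p$ is the number of parameters of a component ($p=d$ for translates). For fixed $\delta$ this is optimal up to the logarithm. The projection cannot be omitted: Fourier features alone require a size exponential in $\min(k,d)$, whatever their frequencies and weights. For the Gaussian kernel, a structured version of the sketch has the same size and can be evaluated in polynomial time.
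\end{abstract}

\section{Introduction}

A recurring question in inverse problems is how many linear measurements are needed to embed a nonlinear model with low distortion. Compressive learning \citep{KBGP18,GBKT21a,GBKT21b} asks this question for models made of probability distributions. A feature map $\Phi$ from $\R^d$ to $\R^m$ or $\CC^m$ defines the \emph{sketching operator}
\begin{equation}\label{eq:sketch}
\A\pi:=\int\Phi(x)\,\mathrm{d}\pi(x),
\end{equation}
and a dataset is replaced by the image of its empirical distribution. Distortion is measured against the Maximum Mean Discrepancy (MMD) $\|\cdot\|_\kappa$ of a kernel $\kappa$. The operator has the Restricted Isometry Property (RIP) on a model $\mathfrak{G}$ when
\begin{equation}\label{eq:rip}
(1-\delta)\|\pi-\pi'\|_\kappa^2\le\|\A\pi-\A\pi'\|^2\le(1+\delta)\|\pi-\pi'\|_\kappa^2
\qquad\text{for all }\pi,\pi'\in\mathfrak{G}.
\end{equation}

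The usual feature map consists of random Fourier features \citep{RR07}. For mixtures of $k$ components, \citet{GBKT21b} proved \eqref{eq:rip} with about $k^2d$ features drawn by importance sampling. \citet{BG24} reached the same size with plain sampling, at the cost of a bound on $\delta$ that does not tend to zero as $m$ grows. Both results require that
\begin{enumerate}
\item the components be translates of a single known distribution; and
\item their centers be separated, by about $\sqrt{\log k}$ bandwidths for the Gaussian kernel.
\end{enumerate}
This excludes overlapping components, as well as the Gaussian mixtures with unknown variances on which the method was first tested \citep{KBGP18}.

Without separation, less is known. For $k=1$, relative error bounds were given by \citet{CP17}, \citet{CJWW23} and, on manifolds, \citet{DD27}. For pairs of general measures, the guarantees of \citet{PT20} and \citet{DD27} contain an additive error. They do not give \eqref{eq:rip}, because distinct mixtures can be arbitrarily close.

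This paper removes both requirements. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:rip}, for any $\delta$, on all $k$-mixtures with bounded means and covariances. The operator is a Gaussian projection of plain random Fourier features (Theorem~\ref{thm:main}). For a Gaussian kernel of bandwidth $s$, and components of scale at most $R$ with $p$ parameters each, the sketch size is
\[
m=\mathcal{O}\Big(\delta^{-2}\,kp\,\log\frac{kdR}{s\delta}\Big).
\]
It is nearly linear in $kd$ for Diracs, for a known covariance, and for unknown diagonal covariances.
\item For the Gaussian kernel, we reach the same size with structured frequencies for which $\Phi$ is computable in polynomial time (Theorem~\ref{thm:structured}).
\item We show that the size is optimal up to the logarithm for fixed $\delta$ (Proposition~\ref{prop:lower}), and that no unprojected Fourier sketch of polynomial size can satisfy \eqref{eq:rip} on this model (Proposition~\ref{prop:fourier}).
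\end{itemize}

The earlier proofs split $\pi-\pi'$ into nearly orthogonal dipoles. Without separation there is no such splitting, as all $2k$ components may cancel to high order. Our main ingredient is a growth inequality for the characteristic function of $\pi-\pi'$ that is insensitive to these cancellations. It shows that the normalized differences are uniformly close to the image of a polynomial map with few variables, and such images are preserved by Gaussian matrices. A second ingredient shows that the $2^L$ signed sums of $L$ Gaussian vectors can replace exponentially many independent frequencies.

Section~\ref{sec:tools} sets up the model and reviews earlier guarantees. Section~\ref{sec:results} states the results, and Section~\ref{sec:conclusion} discusses what remains open. The proofs are in Appendix~\ref{app}.

\section{Main tools}\label{sec:tools}

We write $\|\cdot\|$ for the Euclidean norm, $\imath$ for the imaginary unit, and $C,c$ for positive absolute constants that may change from line to line.

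\subsection{Mixture model and normalized secant set}

\begin{definition}\label{def:family}
A \emph{location-scale family with $p$ parameters} is a family of distributions
\[
\pi_\theta:=\pi_*\ast\mathcal{N}(\mu(\theta),\Sig(\theta)),\qquad\theta\in\Theta\subseteq\R^p,
\]
where $\pi_*$ is a distribution on $\R^d$, the maps $\mu$ and $\Sig$ are polynomial of degree at most two, and
\begin{equation}\label{eq:unit}
\int\|x\|\,\mathrm{d}\pi_*(x)\le1,\qquad\|\mu(\theta)\|\le1,\qquad0\preceq\Sig(\theta)\preceq\mathbb{I}_d\qquad(\theta\in\Theta).
\end{equation}
The model $\Gk$ is the set of all mixtures of at most $k$ members of the family.
\end{definition}

For bounded parameters, \eqref{eq:unit} is a choice of the unit of length. We assume $1\le p\le2d^2$. This loses nothing, since one can always parametrize by the pair $(\mu,\Sig)$ itself.

\begin{example}
With $\Sig=0$ and $\mu(\theta)=\theta$ we obtain the location-based families of \citet{BG24} that have a finite first moment, and $p=d$. If moreover $\pi_*$ is the point mass at $0$, we obtain mixtures of Diracs. With this $\pi_*$, Gaussian mixtures have $p=2d$ for diagonal covariances and $p=d(d+3)/2$ for unrestricted ones.
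\end{example}

As in \citet{GBKT21b}, we study \eqref{eq:rip} through the normalized secant set:
\[
\Sk:=\Big\{\frac{\pi-\pi'}{\|\pi-\pi'\|_\kappa}:\ \pi\ne\pi'\in\Gk\Big\},\qquad
\delta(\Sk|\A):=\sup_{\nu\in\Sk}\big|\|\A\nu\|^2-1\big|.
\]
Here $\A$ acts on signed measures by linearity. Every $\nu\in\Sk$ has the form $\sum_{i=1}^{2k}a_i\pi_{\theta_i}$ with real $a_i$. Its characteristic function $\hat\nu(\omega):=\int e^{\imath\langle\omega,x\rangle}\mathrm{d}\nu(x)$ equals $\hat\pi_*(\omega)f_\nu(\omega)$, where
\begin{equation}\label{eq:f}
f_\nu(\omega):=\sum_{i=1}^{2k}a_i\exp\Big(\imath\mu_i^\top\omega-\frac12\omega^\top\Sig_i\omega\Big),\qquad\mu_i:=\mu(\theta_i),\quad\Sig_i:=\Sig(\theta_i).
\end{equation}
The coefficients $a_i$ are unbounded on $\Sk$.

\subsection{Shift-invariant kernels}

Let $\kappa(x,y)=\int e^{\imath\langle\omega,x-y\rangle}\mathrm{d}\Lambda(\omega)$, where $\Lambda$ is a probability distribution with an even density $\hat\kappa$. Writing $\Lambda(F):=\int F\,\mathrm{d}\Lambda$, the MMD is given by $\|\nu\|_\kappa^2=\Lambda(|\hat\nu|^2)$.

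\begin{definition}\label{def:regular}
Given $B\ge2$, the kernel is \emph{$B$-regular} if $\hat\kappa(\omega)\ge B^{-d}$ whenever $\|\omega\|\le1/B$, and $\int e^{\|\omega\|/B}\mathrm{d}\Lambda(\omega)\le2$.
\end{definition}

A kernel is $B$-regular for some $B$ as soon as $\hat\kappa$ is continuous and positive at $0$ and has an exponential moment. For a regular kernel, distinct elements of $\Gk$ have positive MMD, because the function in \eqref{eq:f} is analytic and $\hat\pi_*\neq0$ near $0$. Some tail condition is needed for Fourier features: with the Laplace kernel they fail already for $k=1$ \citep{CJWW23,DD27}.

\begin{example}\label{ex:gauss}
The Gaussian kernel $\exp(-\|x-y\|^2/(2s^2))$ has $\Lambda=\mathcal{N}(0,s^{-2}\mathbb{I}_d)$. If $s\le1$ it is $B$-regular with $B=5\sqrt d/s$. Indeed $\hat\kappa\ge(s/\sqrt{2\pi e})^d$ on the unit ball. Moreover, for $Z\sim\mathcal{N}(0,\mathbb{I}_d)$, Jensen's inequality gives
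$\E e^{\|Z\|/(5\sqrt d)}\le e^{1/10}\,\E e^{\|Z\|^2/(10d)}\le e^{1/10}\,\E e^{Z_1^2/10}<2$.
\end{example}

\subsection{Random Fourier features and their projections}

Frequencies $\Om=(\omega_1,\dots,\omega_M)$ define the feature map $\Phi_\Om(x):=M^{-1/2}(e^{\imath\langle\omega_j,x\rangle})_{j\le M}$ and, through \eqref{eq:sketch}, an operator $\A_\Om$. If $\Lambda_\Om$ is the empirical distribution of the frequencies, then $\|\A_\Om\nu\|^2=\Lambda_\Om(|\hat\nu|^2)$. By a \emph{Gaussian matrix} with $r$ rows we mean a matrix with independent $\mathcal{N}(0,1/r)$ entries.

\begin{definition}[Projected features]\label{def:proj}
Draw $\omega_1,\dots,\omega_M$ independently from $\Lambda$, and an independent Gaussian matrix $W\in\R^{m\times2M}$. Set $\Phi(x):=W\,(\operatorname{Re}\Phi_\Om(x),\operatorname{Im}\Phi_\Om(x))$.
\end{definition}

\begin{definition}[Structured projected features]\label{def:struct}
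Let $\kappa$ be the Gaussian kernel with bandwidth $s$. Given integers $L,r,m$, put $r_0=1$, $r_1=\dots=r_{L-1}=r$ and $r_L=m$. For $1\le t\le L$, draw independently $\xi_t\sim\mathcal{N}(0,\mathbb{I}_d/(Ls^2))$ and a Gaussian matrix $W_t\in\R^{r_t\times2r_{t-1}}$. Set $\Phi(x):=z_L$, where
\[
z_0:=1,\qquad z_t:=W_t\big(z_{t-1}\otimes v_t(x)\big),\qquad v_t(x):=\big(\cos\langle\xi_t,x\rangle,\ \sin\langle\xi_t,x\rangle\big).
\]
\end{definition}

The second map is also a projection of Fourier features. Consider the $M=2^L$ frequencies
\begin{equation}\label{eq:cube}
\omega_\sigma:=\sum_{t=1}^L\sigma_t\xi_t,\qquad\sigma\in\{-1,1\}^L,
\end{equation}
each of which has law $\Lambda$. With the unitary matrix $U=2^{-1/2}\left(\begin{smallmatrix}1&1\\-\imath&\imath\end{smallmatrix}\right)$ we have $v_1(x)\otimes\dots\otimes v_L(x)=U^{\otimes L}\Phi_\Om(x)$. Both definitions therefore give an operator of the form
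\begin{equation}\label{eq:factor}
\A=S\,\mathcal{J}\A_\Om.
\end{equation}
In the first, $\mathcal{J}=(\operatorname{Re},\operatorname{Im})$ and $S=W$. In the second, $\mathcal{J}=\operatorname{Re}\circ\,U^{\otimes L}$ and $S=S_L\cdots S_1$ with $S_t=W_t\otimes\mathbb{I}_{2^{L-t}}$. In both, $\mathcal{J}$ is a real-linear contraction and $\|\mathcal{J}\A_\Om\nu\|=\|\A_\Om\nu\|$ for real signed measures $\nu$. Neither construction uses importance sampling, and both satisfy $\E\langle\Phi(x),\Phi(y)\rangle=\kappa(x,y)$.

Embedding a model in a large space and then projecting at random is a known scheme \citep{PDG17}. So is compressing a tensor product one factor at a time \citep{AKK20}. The issue is to show that they preserve all of $\Sk$.

\subsection{Existing results and their limitations}

\citet[Section 3.3]{BG24} consider separated mixtures from a location-based family, and a kernel whose mutual coherence $\mu$ is below $1/(10k)$. With $\bar c=(2k-1)\mu$, they bound the RIP constant of $\A_\Om$ by $(4\bar c+\tau)/(1-\bar c)$. For Diracs and the Gaussian kernel they need a separation of order $s\sqrt{\log(ek)}$ and a size $\tau^{-2}k^2d$, up to logarithms. For Gaussians of identity covariance, the separation is of order $\sqrt{(2+s^2)\log(ek)}$ and the size has an extra factor $(1+2/s^2)^d$. Their structured frequencies cost another factor $d$. Their abstract hypotheses and ours are not nested, but ours hold in both of these examples.

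General embedding theorems \citep{PDG17} take the covering numbers of $\Sk$ as an input, and bounding these is the difficulty here. Local entropy bounds for location mixtures in Hellinger distance are due to \citet{GvH14} and \citet{DWYZ23}. A recent preprint \citep{LS27} compares the $L^2$ distance between location-scale Gaussian mixtures with their moment differences, without separation. \citet{ZK23} bound the covering numbers of polynomial images and apply this to sketching. Their bound involves the logarithm of the ambient dimension, which is too large for our purpose. We know of no earlier RIP with a size nearly linear in $kp$ on unseparated mixtures.

\section{Main results}\label{sec:results}

We first explain why the operator of \citet{BG24} has to be modified. We then give deterministic bounds on $\Sk$, deduce the RIP for projected features, and finish with lower bounds.

\subsection{On the necessity of the projection}

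A weighted Fourier sketch of size $m$ satisfies $\|\A\nu\|^2=\sum_{j=1}^m\lambda_j|\hat\nu(\omega_j)|^2$ for some $\lambda_j\ge0$ and $\omega_j\in\R^d$. This covers importance sampling as well as structured and deterministic frequencies. The next result is proved in Appendix~\ref{app:fourier}.

\begin{proposition}\label{prop:fourier}
Consider mixtures of Diracs, with $\Theta$ containing a neighborhood of $0$, and a Gaussian kernel. A weighted Fourier sketch with $\delta(\Sk|\A)\le\delta<1$ has size
\[
m\ \ge\ \frac{1-\delta}{1+\delta}\prod_{l=0}^{2k-2}\frac{d+2l}{1+2l}\ \ge\ \frac{1-\delta}{1+\delta}\;2^{\min(2k-1,\lfloor d/2\rfloor)}.
\]
\end{proposition}

For fixed $k$ the bound is of order $d^{2k-1}$. Two Diracs already require order $d^3$ frequencies.

\subsection{Deterministic bounds}

\subsubsection{A growth inequality}

Along a line, $f_\nu$ and its derivatives are sums of the following type. The constants below depend neither on the coefficients nor on the gaps between exponents.

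\begin{lemma}\label{lem:growth}
Let $g(z)=\sum_{i=1}^n(a_i+b_iz)\,e^{\alpha_iz-\beta_iz^2/2}$, with complex coefficients such that $|\alpha_i|\le2$ and $|\beta_i|\le1$. Let $0<h\le1/2$. Then
\begin{equation}\label{eq:growthC}
|g(z)|\le(n/h)^{Cn^4}\,e^{Cn^4|z|^2}\max_{[0,h]}|g|\qquad(z\in\CC).
\end{equation}
If moreover $\alpha_i\in\imath\R$ and $\beta_i\in[0,1]$ for all $i$, then
\begin{equation}\label{eq:growthR}
|g(t)|\le(n/h)^{Cn^4}(1+t)^{Cn^4}\max_{[0,h]}|g|\qquad(t\ge0).
\end{equation}
\end{lemma}

When all $b_i$ and $\beta_i$ vanish, sharper bounds follow from the Tur\'an--Nazarov inequality \citep{N93}. The proof, in Appendix~\ref{app:growth}, uses Wronskians, an idea that \citet{VPT75} applied to count the zeros of such sums. The \emph{polynomial} growth in \eqref{eq:growthR} is essential for us, since the factor in \eqref{eq:growthC} is in general not integrable against $\Lambda$. In Appendix~\ref{app:envelope} we deduce a common envelope for the secant set.

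\begin{proposition}\label{prop:envelope}
Consider a location-scale family and a $B$-regular kernel. Let $H:=Ck^4d\log(kdB)$ with $C$ large enough. For every $\nu\in\Sk$, the function $F_\nu:=|\hat\nu|^2$ satisfies
\begin{equation}\label{eq:envR}
F_\nu(\omega)+\|\nabla F_\nu(\omega)\|\le(2+\|\omega\|)^H\qquad(\omega\in\R^d),
\end{equation}
and for every unit vector $u\in\R^d$,
\begin{equation}\label{eq:envC}
|f_\nu(zu)|\le e^{H(1+|z|^2)}\qquad(z\in\CC).
\end{equation}
\end{proposition}

\subsubsection{From the secant set to quadratures and polynomials}

\begin{definition}
The frequencies $\Om$ form a \emph{$(T,\tau,\zeta)$-quadrature} for $\Lambda$ if
\[
|\Lambda_\Om(G)-\Lambda(G)|\le\tau\Lambda(G)+\zeta\Lip(G)
\]
for every Lipschitz function $G\ge0$ that vanishes on $\{\|\omega\|\ge T\}$.
\end{definition}

The envelope has two consequences, proved in Appendix~\ref{app:det}.

\begin{proposition}\label{prop:det}
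In the setting of Proposition~\ref{prop:envelope}, the following hold.
\begin{enumerate}
\item Let $T\ge2$ and $e_T(\omega):=(2+\|\omega\|)^H\mathbf{1}\{\|\omega\|>T-1\}$. If $\Om$ is a $(T,\tau,\zeta)$-quadrature for $\Lambda$, then
\[
\delta(\Sk|\A_\Om)\le\tau+\zeta(2+T)^H+\max\big(\Lambda_\Om(e_T),\Lambda(e_T)\big).
\]
\item Suppose that $\max_j\|\omega_j\|\le T'$, and let $D\ge1$ be an integer. There is a polynomial map $y:\R^{2k(p+1)}\to\CC^M$ of degree at most $2D+1$ such that, for every $\nu\in\Sk$, some $x$ satisfies
\[
\|\A_\Om\nu-y(x)\|\le2^{-D}e^{H(1+4T'^2)}.
\]
\end{enumerate}
\end{proposition}

The large exponent $H$ will affect the sketch size only through $\log D$.

\subsection{Results for random sketching}

Gaussian matrices preserve polynomial images, at a cost independent of the ambient dimension. The proof is in Appendix~\ref{app:layer}.

\begin{lemma}\label{lem:layer}
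Let $Y:\R^N\to\R^{a\times b}$ be a polynomial map of degree at most $D\ge1$, let $W\in\R^{r\times a}$ be a Gaussian matrix, and let $\tau,\eta\in(0,1/2]$. If $r\ge C\tau^{-2}(N\log(2D)+\log(1/\eta))$, then with probability at least $1-\eta$ we have $\|W\|_\op\le\sqrt{2a}$ and
\[
\big|\|WY(x)\|_F^2-\|Y(x)\|_F^2\big|\le\tau\|Y(x)\|_F^2\qquad\text{for all }x\in\R^N.
\]
\end{lemma}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,C_1$ with the following property. Consider a location-scale family with $p$ parameters, a $B$-regular kernel, an integer $k\ge1$, and $\delta,\eta\in(0,1/2]$. Put $Q:=kd\,\delta^{-1}\log(B/\eta)$. Let $\A$ be the operator of Definition~\ref{def:proj} with $M=\lceil\exp(Q^{C_0})\rceil$ and
\begin{equation}\label{eq:m}
m\ \ge\ C_1\,\delta^{-2}\Big(kp\,\log\frac{kdB}{\delta}+\log\frac1\eta\Big).
\end{equation}
Then $\delta(\Sk|\A)\le\delta$ with probability at least $1-\eta$.
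\end{theorem}

\subsubsection{Bounds for structured random sketching}

The sketch of Theorem~\ref{thm:main} is short but slow to evaluate. By Proposition~\ref{prop:fourier}, a Fourier stage with the RIP must in general have exponentially many frequencies. The structured features handle that many without listing them, because the strongly dependent frequencies \eqref{eq:cube} still form a good quadrature.

\begin{lemma}\label{lem:cube}
Let $s=1$, $T\ge\max(2,\sqrt d)$ and $\tau,\zeta,\eta\in(0,1/2]$. If
$L\ge\big(T\tau^{-1}\log\frac1{\zeta\eta}\big)^C$, then with probability at least $1-\eta$ the frequencies \eqref{eq:cube} form a $(T,\tau,\zeta)$-quadrature for $\mathcal{N}(0,\mathbb{I}_d)$.
\end{lemma}

The point is that $L$ is polynomial in $\log(1/\zeta)$. The proof is in Appendix~\ref{app:cube}.

\begin{theorem}\label{thm:structured}
Let $\kappa$ be the Gaussian kernel with bandwidth $s\le1$, and let $B=5\sqrt d/s$. Theorem~\ref{thm:main} also holds for the operator of Definition~\ref{def:struct}, with $L=\lceil Q^{C_0}\rceil$, $r=L^3$ and $m$ as in \eqref{eq:m}. Its feature map is evaluated with $\mathcal{O}(Ld+Lr^2+mr)$ arithmetic operations and $2L$ trigonometric evaluations.
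\end{theorem}

Both theorems are proved in Appendix~\ref{app:main}. Dividing all lengths by $R$ gives the following statement.

\begin{corollary}[Mixtures of Diracs or of Gaussians]\label{cor}
Consider the Gaussian kernel with bandwidth $s$, a radius $R\ge s$, and $\delta,\eta\in(0,1/2]$. Consider all mixtures of at most $k$ distributions $\mathcal{N}(\mu_i,\Sig_i)$ with $\|\mu_i\|\le R$ and $0\preceq\Sig_i\preceq R^2\mathbb{I}_d$. Structured projected features of size
\[
m=\mathcal{O}\Big(\delta^{-2}\Big(kp\log\frac{kdR}{s\delta}+\log\frac1\eta\Big)\Big)
\]
satisfy \eqref{eq:rip} on this model with probability at least $1-\eta$, where $p=d(d+3)/2$. One may take $p=2d$ if the covariances are diagonal, and $p=d$ if they all equal a known matrix, possibly zero. The evaluation time is polynomial in $k$, $d$, $1/\delta$, $\log(R/s)$ and $\log(1/\eta)$.
\end{corollary}

The case $p=d$ contains both examples of \citet{BG24}, after whitening in the Gaussian case. For these examples the separation disappears, the size drops from $k^2d$ to $kd$, the RIP constant is arbitrary, and the factor $(1+2/s^2)^d$ is gone.

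\subsection{Lower bounds}

Standard dimension and volume arguments, given in Appendix~\ref{app:lower}, show that no feature map does much better.

\begin{proposition}\label{prop:lower}
Let $\kappa$ be the Gaussian kernel with bandwidth $s$, and let $\pi_*$ be the point mass at $0$. Let $\A$ be any sketching operator with values in $\R^m$ and $\delta(\Sk|\A)\le1/2$.
\begin{enumerate}
\item If $(\mu,\Sig)$ is injective on a nonempty open subset of $\R^p$ contained in $\Theta$, then $m\ge k(p+1)-1$.
\item For mixtures of Diracs in the unit ball and $s\le(16k)^{-4}$, we have $m\ge kd\log(1/s)/19$.
\end{enumerate}
\end{proposition}

For fixed $\delta$ and $\eta$, Corollary~\ref{cor} is therefore optimal up to its logarithm for all three values of $p$. For Diracs with $R/s\ge(16kd)^4$, it is optimal up to a constant.

\section{Conclusion}\label{sec:conclusion}

The MMD between $k$-mixtures can be preserved by a sketch whose size is nearly the number of parameters, with no separation and with unknown covariances. Unprojected Fourier features cannot achieve this, and a random projection is enough to repair them.

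Several questions remain. The polynomial in Theorem~\ref{thm:structured} has a large degree, so the construction is not practical as it stands. For other kernels we only have the exponential-time construction. Our results do not reduce the number of unprojected features needed for separated mixtures, and they give no efficient decoder. Finally, they concern the MMD. Controlling the $k$-means risk linearly by the sketch distance is a different requirement, for which \citet{GBKT21b} show that separation is needed.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:fourier}}\label{app:fourier}

Let $n=2k-1$ and let $u$ be a unit vector. For small $t>0$, the measure $\nu_t=\sum_{l=0}^n(-1)^l\binom nl\pi_{ltu}$ has $k$ positive atoms, $k$ negative atoms and total mass zero. It is thus a multiple of an element of $\Sk$. As $t\to0$,
\[
t^{-2n}|\hat\nu_t(\omega)|^2=t^{-2n}|1-e^{\imath t\langle u,\omega\rangle}|^{2n}\longrightarrow\langle u,\omega\rangle^{2n},
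\]
and the limit dominates the left side. The number $I:=\int\langle u,\omega\rangle^{2n}\mathrm{d}\Lambda(\omega)$ does not depend on $u$. Passing to the limit in the RIP gives
\[
(1-\delta)I\le\sum_{j=1}^m\lambda_j\langle u,\omega_j\rangle^{2n}\le(1+\delta)I\qquad\text{for all unit }u.
\]
We conclude as in the classical bound on Euclidean subspaces of $\ell_{2n}^m$ \citep{FLM77}. Taking $u$ parallel to $\omega_j$ gives $\lambda_j\|\omega_j\|^{2n}\le(1+\delta)I$. The average of $\langle u,\omega\rangle^{2n}$ over the sphere is $\|\omega\|^{2n}/\Pi$, where $\Pi=\prod_{l=0}^{n-1}\frac{d+2l}{1+2l}$. Averaging the lower bound therefore yields $(1-\delta)I\le m(1+\delta)I/\Pi$. All factors of $\Pi$ are at least $1$, and those with $l\le d/2-1$ are at least $2$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Write $q_i(z)=\alpha_iz-\beta_iz^2/2$, $u_i=(a_i+b_iz)e^{q_i}$ and $\mathsf{M}_\varrho=\max_{|z|\le\varrho}|g(z)|$. We may assume $g\ne0$. After passing to a subfamily and rescaling its members, we may also assume that $u_1,\dots,u_n$ are linearly independent.

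\paragraph{A first-order system.}
Let $\mathrm{Wr}$ denote the Wronskian. The $l$-th derivative of $u_i$ is $e^{q_i}$ times a polynomial of degree at most $l+1$. Hence
\[
\mathrm{Wr}(u_1,\dots,u_j)=P_j\,e^{q_1+\dots+q_j},\qquad\deg P_j\le j(j+1)/2\le n^2.
\]
The polynomial $P_j$ is nonzero because the $u_i$ are analytic and independent. Put $P_0=1$, $y_0=g$, and
\[
E_j:=e^{q_j}\frac{P_j}{P_{j-1}},\qquad y_j:=\frac{\mathrm{Wr}(u_1,\dots,u_j,g)}{\mathrm{Wr}(u_1,\dots,u_j)}\qquad(1\le j\le n).
\]
Then $y_n=0$, and we have the classical Frobenius factorization
\begin{equation}\label{eq:system}
y_j=y_{j-1}'-(E_j'/E_j)\,y_{j-1}.
\end{equation}
Indeed, as operators acting on $g$, both sides are monic of order $j$ and annihilate $u_1,\dots,u_j$.

\paragraph{A contour that avoids the poles.}
The product $P_1\cdots P_n$ has at most $n^3$ zeros. Put $\rho=1/(4n^3)$. The real numbers within $\rho$ of the real part of a zero form a set of measure at most $1/2$, and likewise for imaginary parts. Fix $t\ge0$. We can therefore choose a rectangle whose boundary is at distance at least $\rho$ from all zeros, with vertical sides at abscissas in $(-1,0)$ and $(t,t+1)$, and horizontal sides at ordinates in $(-1,0)$ and $(0,1)$.

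By the maximum principle, $|g(t)|\le|g(z_*)|$ for some boundary point $z_*$. There is a path along the boundary from a point $z_0$ of the left side to $z_*$, of length at most $t+4$, on which $\operatorname{Re}z$ does not decrease. If $w$ precedes $z$ on this path, then
\[
\operatorname{Re}\big(q_j(z)-q_j(w)\big)\le\Delta,
\]
where $\Delta=3(t+2)^2$ in general. Under the assumptions of \eqref{eq:growthR} we can take $\Delta=5$. Indeed, in that case
$\operatorname{Re}q_j(x+\imath y)=-y\operatorname{Im}\alpha_j-\beta_j(x^2-y^2)/2$, while $|y|\le1$ and $x\ge-1$ is nondecreasing along the path.

For each zero $z'$, the ratio $|z-z'|/|w-z'|$ and its inverse are at most $1+(t+4)/\rho$. Consequently
\[
|E_j(z)/E_j(w)|\le V:=e^\Delta\big(1+(t+4)/\rho\big)^{2n^2}.
\]

\paragraph{Integration along the path.}
By \eqref{eq:system},
\[
y_{j-1}(z)=\frac{E_j(z)}{E_j(z_0)}\,y_{j-1}(z_0)+\int_{z_0}^z\frac{E_j(z)}{E_j(w)}\,y_j(w)\,\mathrm{d}w.
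\]
If $Y_j$ is the maximum of $|y_j|$ on the path, then $Y_{j-1}\le V|y_{j-1}(z_0)|+V(t+4)Y_j$, and $Y_n=0$.

The disc of center $z_0$ and radius $\rho/2$ lies in $\{|z|\le2\}$. On this disc, $|E_j'/E_j|\le4+4n^2/\rho\le20n^5$. Apply \eqref{eq:system} and Cauchy's estimate on concentric discs whose radii decrease by $\rho/(2n)$ at each step. This gives $|y_j(z_0)|\le(28n^5)^j\mathsf{M}_2$ for $j<n$. Hence
\begin{equation}\label{eq:disc}
|g(t)|\le Y_0\le n\big(28n^5V(t+4)\big)^n\mathsf{M}_2\le e^{n\Delta}(2+t)^{Cn^4}\mathsf{M}_2.
\end{equation}
The general hypotheses are invariant under rotation of the variable $z$. It follows that
\begin{equation}\label{eq:discC}
|g(z)|\le e^{Cn^4(1+|z|^2)}\mathsf{M}_2\qquad(z\in\CC).
\end{equation}

\paragraph{From the disc to the interval.}
Let $Ig$ be the Lagrange interpolant of $g$ at the nodes $x_j=jh/J$, $1\le j\le J$. For $|z|\le2$ and $|w|=6$ we have $|z-x_j|\le|w-x_j|/2$. Hermite's remainder formula gives
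\[
|g(z)-Ig(z)|=\bigg|\frac1{2\pi}\oint_{|w|=6}\ \prod_{j=1}^J\frac{z-x_j}{w-x_j}\cdot\frac{g(w)}{w-z}\,\mathrm{d}w\bigg|\le\frac32\,2^{-J}\mathsf{M}_6.
\]
By \eqref{eq:discC}, this is at most $\mathsf{M}_2/2$ for some $J\le Cn^4$. Each Lagrange basis polynomial is bounded by $(3J/h)^J$ on $\{|z|\le2\}$. Therefore
\[
\mathsf{M}_2\le2J(3J/h)^J\max_{[0,h]}|g|\le(n/h)^{Cn^4}\max_{[0,h]}|g|.
\]
Inserting this in \eqref{eq:discC} gives \eqref{eq:growthC}. Inserting it in \eqref{eq:disc} with $\Delta=5$ gives \eqref{eq:growthR}. \qed

\subsection{Proof of Proposition~\ref{prop:envelope}}\label{app:envelope}

Put $f=f_\nu$, $n=2k$, $h=1/B$ and $f_{\max}=\max_{\|\omega\|\le h}|f(\omega)|$. The letter $K$ denotes quantities of the form $(nB)^{Cn^4}$. Let $u,v\in\R^d$ be unit vectors. Lemma~\ref{lem:growth}, applied to $z\mapsto f(zu)$, gives
\begin{equation}\label{eq:radial}
|f(zu)|\le Ke^{Cn^4|z|^2}f_{\max},\qquad|f(\omega)|\le K(1+\|\omega\|)^{Cn^4}f_{\max}\quad(\omega\in\R^d).
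\end{equation}

For $\|\omega_0\|\le h$, the function $z\mapsto f(\omega_0+zv)$ has exponents $\alpha_i=\imath\mu_i^\top v-v^\top\Sig_i\omega_0$ and $\beta_i=v^\top\Sig_iv$, so \eqref{eq:growthC} applies. Together with Cauchy's estimate and \eqref{eq:radial}, it gives
\begin{equation}\label{eq:gradlocal}
|\partial_vf(\omega_0)|\le K\max_{\|\omega\|\le2h}|f(\omega)|\le K_1f_{\max},\qquad K_1=(nB)^{Cn^4}.
\end{equation}
Next,
\[
(\partial_vf)(zu)=\sum_ia_i\big(\imath\mu_i^\top v-z\,v^\top\Sig_iu\big)\exp\big(\imath z\mu_i^\top u-z^2u^\top\Sig_iu/2\big)
\]
satisfies the assumptions of \eqref{eq:growthR}. With \eqref{eq:gradlocal} we obtain
\begin{equation}\label{eq:grad}
\|\nabla f(\omega)\|\le K(1+\|\omega\|)^{Cn^4}f_{\max}\qquad(\omega\in\R^d).
\end{equation}

It remains to bound $f_{\max}$. Let it be attained at $\omega_*$, and put $\lambda=1/(2K_1)$. The ball $\{(1-\lambda)\omega_*+\lambda\omega:\|\omega\|\le h\}$ lies in $\{\|\omega\|\le h\}$ and within distance $\lambda$ of $\omega_*$. Its volume is at least $(\lambda h/\sqrt d)^d$, and $|f|\ge f_{\max}/2$ on it by \eqref{eq:gradlocal}. By \eqref{eq:unit}, $\hat\pi_*$ is continuously differentiable and $1$-Lipschitz, so $|\hat\pi_*|\ge1/2$ on this ball. Regularity of the kernel now gives
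\[
1=\|\nu\|_\kappa^2\ge\frac{f_{\max}^2}{16}\Big(\frac{\lambda}{B^2\sqrt d}\Big)^d,\qquad\text{hence}\qquad f_{\max}\le(ndB)^{Cn^4d}.
\]
Finally $F_\nu\le|f|^2$ and $\|\nabla F_\nu\|\le2|f|^2+2|f|\|\nabla f\|$. Both claims follow from \eqref{eq:radial} and \eqref{eq:grad}. \qed

\subsection{Proof of Proposition~\ref{prop:det}}\label{app:det}

\paragraph{First claim.}
Let $\nu\in\Sk$ and $G(\omega)=F_\nu(\omega)\min(1,(T-\|\omega\|)_+)$. By \eqref{eq:envR}, we have $\Lip(G)\le(2+T)^H$ and $0\le F_\nu-G\le e_T$. Also $\Lambda(G)\le\Lambda(F_\nu)=1$. The claim follows from
\[
\big|\|\A_\Om\nu\|^2-1\big|\le|\Lambda_\Om(G)-\Lambda(G)|+|\Lambda_\Om(F_\nu-G)-\Lambda(F_\nu-G)|.
\]

\paragraph{Second claim.}
For $x=(a_i,\theta_i)_{i\le2k}\in\R^{2k(p+1)}$, let $P_x$ be the Taylor polynomial of degree $D$ at $\omega=0$ of the sum in \eqref{eq:f}. Each of its monomials contains one factor $a_i$ and at most $D$ entries of $\mu(\theta_i)$ or $\Sig(\theta_i)$. Thus $y(x):=M^{-1/2}(\hat\pi_*(\omega_j)P_x(\omega_j))_{j\le M}$ is a polynomial in $x$ of degree at most $2D+1$.

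Let $x$ represent $\nu\in\Sk$. By \eqref{eq:envC} and Cauchy's estimate on $|z|=2T'$, the $l$-th Taylor coefficient of $z\mapsto f_\nu(zu)$ has modulus at most $e^{H(1+4T'^2)}(2T')^{-l}$. Summing over $l>D$ gives $|f_\nu-P_x|\le2^{-D}e^{H(1+4T'^2)}$ on $\{\|\omega\|\le T'\}$. We conclude using $|\hat\pi_*|\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:layer}}\label{app:layer}

We use two published results.
\begin{itemize}
\item \citet{W68}: if $t\ge N$, then $t$ real polynomials of degree at most $D$ on $\R^N$ realize at most $(4eDt/N)^N$ sign vectors in $\{-1,1\}^t$.
\item \citet[Theorem 3.1]{KMR14}: let $\mathcal{V}$ be a set of matrices with Frobenius norms at most $d_F$ and operator norms at most $d_\op$. Let $\gamma$ be its Talagrand functional $\gamma_2(\mathcal{V},\|\cdot\|_\op)$, and let $\xi$ be a standard Gaussian vector. For $t>0$,
\[
\sup_{V\in\mathcal{V}}\big|\|V\xi\|^2-\|V\|_F^2\big|\le C(\gamma^2+\gamma d_F+d_Fd_\op)+t
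\]
except with probability at most $2\exp\big(-c\min\{t^2d_\op^{-2}(\gamma+d_F)^{-2},\,td_\op^{-2}\}\big)$.
\end{itemize}

\paragraph{Covering numbers.}
Let $\mathcal{Z}=\{Y(x)/\|Y(x)\|_F:Y(x)\ne0\}$ and $0<\varepsilon\le1$. We claim that any $K$ points of $\mathcal{Z}$ with mutual distances at least $\varepsilon$ satisfy
\begin{equation}\label{eq:cover}
K\le(87D/\varepsilon)^{2N}.
\end{equation}
We follow the sampling argument of \citet{D78}. We may assume $\ell:=N^{-1}\log K\ge1$. A uniformly random hyperplane through the origin separates two given points with probability at least $\varepsilon/\pi$. Draw $t=\lceil2\pi\varepsilon^{-1}\log K\rceil$ such hyperplanes, so that $N\le t\le8N\ell/\varepsilon$. The probability that some pair is not separated is at most $\binom K2e^{-t\varepsilon/\pi}\le1/2$. Hence there are $t$ linear forms that give distinct sign vectors in $\{-1,1\}^t$ to the $K$ points. Composing them with $Y$ and applying Warren's bound gives $e^\ell\le32eD\ell/\varepsilon$. Since $\ell\le e^{\ell/2}$, this proves \eqref{eq:cover}.

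\paragraph{Concentration.}
Let $\xi$ list the rows of $\sqrt r\,W$, and put $V_Z=r^{-1/2}\,\mathbb{I}_r\otimes Z^\top$. Then $\|WZ\|_F=\|V_Z\xi\|$, $\|V_Z\|_F=\|Z\|_F$ and $\|V_Z\|_\op\le\|Z\|_F/\sqrt r$. For $\mathcal{V}=\{V_Z:Z\in\mathcal{Z}\}$ we can thus take $d_F=1$ and $d_\op=r^{-1/2}$. Dudley's entropy integral and \eqref{eq:cover} give
\[
\gamma\le\frac C{\sqrt r}\int_0^1\sqrt{2N\log(87D/\varepsilon)}\,\mathrm{d}\varepsilon\le C\sqrt{\frac{N\log(2D)}r}.
\]
With $t=\tau/2$, the isometry bound of the lemma fails with probability at most $2e^{-cr\tau^2}$. Finally, $r\|W\|_F^2$ is a $\chi^2$ variable with $ra$ degrees of freedom. So $\|W\|_\op^2\le\|W\|_F^2\le2a$, except with probability at most $e^{-r/8}$. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}\label{app:cube}

Here $\Lambda=\mathcal{N}(0,\mathbb{I}_d)$. Let $(h_\alpha)_{\alpha\in\mathbb{N}^d}$ be its orthonormal Hermite polynomials. We use Mehler's formula and Gaussian hypercontractivity \citep{J97}. The latter states that a polynomial $P$ of degree at most $j$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$.

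\paragraph{Smoothing.}
Put $\lambda=\zeta\eta/(4\sqrt d)$ and $\rho=\sqrt{1-\lambda^2}$, so that $\lambda^2/2\le1-\rho\le\lambda$. Given $\Om$, let $\omega\sim\Lambda_\Om$ and $Z\sim\Lambda$ be independent. By Mehler's formula, $\rho\omega+\lambda Z$ has the density
\[
\psi(x)=\sum_\alpha\rho^{|\alpha|}\Lambda_\Om(h_\alpha)h_\alpha(x)
\]
with respect to $\Lambda$. By Markov's inequality, $\Lambda_\Om(\|\cdot\|)\le3\sqrt d/\eta$ with probability at least $1-\eta/3$. On this event, every Lipschitz $G$ satisfies
\[
|\Lambda_\Om(G)-\Lambda(G\psi)|\le\lambda\big(\Lambda_\Om(\|\cdot\|)+\sqrt d\big)\Lip(G)\le\zeta\Lip(G).
\]
It is thus enough to prove that $|\psi-1|\le\tau$ on $\{\|x\|\le T\}$, with probability at least $1-2\eta/3$.

\paragraph{Splitting by degree.}
Put $X_j=(\sum_{|\alpha|=j}\Lambda_\Om(h_\alpha)^2)^{1/2}$ and $K_j(x)=\sum_{|\alpha|=j}h_\alpha(x)^2$. On the diagonal, Mehler's formula reads
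\[
\sum_{j\ge0}t^jK_j(x)=(1-t^2)^{-d/2}\exp\Big(\frac{t\|x\|^2}{1+t}\Big)\qquad(0<t<1).
\]
Let $\|x\|\le T$. The choice $t=T^{-2}$ gives $K_j(x)\le4T^{2j}$, because $T^2\ge\max(4,d)$. The choice $t=\rho$ gives $\sum_j\rho^jK_j(x)\le\lambda^{-d}e^{T^2}$. By Cauchy--Schwarz, for every integer $J\geq1$,
\begin{equation}\label{eq:split}
\sup_{\|x\|\le T}|\psi(x)-1|\le2\sum_{j=1}^JT^jX_j+\Big(\lambda^{-d}e^{T^2}\sum_{j>J}\rho^jX_j^2\Big)^{1/2}.
\end{equation}
Let $J$ be the smallest even integer that is at least $T^2+d\log(2/\lambda^3)+\log(12/(\tau^2\eta))$, and let $q=2+\log(1/\eta)$. Since $d\le T^2$, the assumption on $L$ ensures that
\[
\vartheta:=T\sqrt{qd}\,(J/L)^{1/4}\le\tau/24,\qquad\text{and in particular}\qquad L\ge e^2J.
\]

\paragraph{Moments.}
The vectors $\omega_\sigma$ and $\omega_{\sigma'}$ are standard Gaussian with cross-covariance $L^{-1}\langle\sigma,\sigma'\rangle\mathbb{I}_d$. Hence, with $\sigma,\sigma'$ independent and uniform,
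\[
\E\,\Lambda_\Om(h_\alpha)^2=\E_{\sigma,\sigma'}\big(\langle\sigma,\sigma'\rangle/L\big)^{|\alpha|}.
\]
The variable $\langle\sigma,\sigma'\rangle/L$ is an average of $L$ independent signs. It is bounded by $1$, and its $J$-th moment is at most $(J/L)^{J/2}$ by Khintchine's inequality. Therefore
\[
\E\,\Lambda_\Om(h_\alpha)^2\le(J/L)^{|\alpha|/2}\ \text{ if }|\alpha|\le J,\qquad
\E\,\Lambda_\Om(h_\alpha)^2\le e^{-J}\ \text{ if }|\alpha|>J.
\]

There are at most $d^j$ indices with $|\alpha|=j$, and for these $\Lambda_\Om(h_\alpha)$ is a polynomial of degree at most $j$ in the $\xi_t$. Hypercontractivity and the triangle inequality in $L^{q/2}$ give $T^j\|X_j\|_{L^q}\le\vartheta^j$ for $j\le J$. The first term of \eqref{eq:split} thus has $L^q$ norm at most $4\vartheta\le\tau/6$. It exceeds $\tau/2$ with probability at most $3^{-q}\le\eta/3$.

Since $\sum_\alpha\rho^{|\alpha|}=(1-\rho)^{-d}\le(2/\lambda^2)^d$, the square of the second term has expectation at most $(2/\lambda^3)^de^{T^2-J}\le\tau^2\eta/12$. This term also exceeds $\tau/2$ with probability at most $\eta/3$. \qed

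\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:structured}}\label{app:main}

We treat both operators through \eqref{eq:factor}, with $M=2^L$ in the structured case. Put $\tau=\delta/40$, $\eta'=\eta/5$ and $N=2k(p+1)$. Note that $Q\ge2$, $H\le Q^C$ and $N\le6Q^2$. We exclude five events, each of probability at most $\eta'$.

\paragraph{Step 1: large frequencies.}
For $t\ge0$ we have $(2+t)^H\le(2HB)^He^{(2+t)/(2B)}$. Regularity of the kernel then gives
\[
\Lambda(e_T)\le4(2HB)^He^{-(T-1)/(2B)}.
\]
Take $T=BQ^{C_2}$, with an absolute constant $C_2$ large enough that $\Lambda(e_T)\le\tau\eta'$. Each frequency has law $\Lambda$. By Markov's inequality and a union bound, outside two events of probability at most $\eta'$,
\[
\Lambda_\Om(e_T)\le\tau,\qquad\max_j\|\omega_j\|\le T':=B\log(2M/\eta').
\]

\paragraph{Step 2: the Fourier stage has the RIP.}
Put $\zeta=\tau(2+T)^{-H}$. Then $\log(T/\zeta)\le Q^C$, where $C$ does not depend on $C_0$. We claim that for $C_0$ large enough, $\Om$ is a $(T,\tau,\zeta)$-quadrature for $\Lambda$ with probability at least $1-\eta'$.

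For independent frequencies, partition the ball of radius $T$ into at most $K=(1+16T/\zeta)^d$ cells of diameter at most $\zeta/4$. For large $C_0$ we have $M\ge2(TK/\zeta)^2\log(2K/\eta')$. By Hoeffding's inequality, with probability at least $1-\eta'$ the masses of each cell under $\Lambda_\Om$ and $\Lambda$ differ by at most $\zeta/(2TK)$. Replace a test function $G$ by one of its values on each cell. This changes each of the two integrals by at most $\zeta\Lip(G)/4$. Since $\sup G\le T\Lip(G)$, the two integrals of the resulting step function differ by at most $\zeta\Lip(G)/2$. The claim follows.

For structured frequencies, it is equivalent to show that the vectors $s\omega_\sigma$ form an $(sT,\tau,s\zeta)$-quadrature for $\mathcal{N}(0,\mathbb{I}_d)$. Here $sT=5\sqrt d\,Q^{C_2}$ and $\log(1/(s\zeta\eta'))\le Q^C$. So Lemma~\ref{lem:cube} applies for large $C_0$.

In both cases, the first part of Proposition~\ref{prop:det} gives
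\begin{equation}\label{eq:stage1}
\delta(\Sk|\A_\Om)\le3\tau.
\end{equation}
From now on we condition on $\Om$.

\paragraph{Step 3: polynomial approximation.}
Put $\Gamma=2\sqrt M$ in the independent case and $\Gamma=(2\sqrt r)^L$ in the structured case. Let
\[
D=\big\lceil2H(1+4T'^2)+\log_2(\Gamma/\tau)\big\rceil.
\]
Let $y$ be given by the second part of Proposition~\ref{prop:det}, and set $Y=\mathcal{J}y$. This is a real polynomial map on $\R^N$ of degree at most $2D+1$. For every $\nu\in\Sk$ there is $x$ with
\begin{equation}\label{eq:stage2}
\|\mathcal{J}\A_\Om\nu-Y(x)\|\le\tau/\Gamma.
\end{equation}

\paragraph{Step 4: the projection.}
We show that, outside two more events of probability at most $\eta'$,
\begin{equation}\label{eq:stage3}
\|S\|_\op\le\Gamma,\qquad\big|\|SY(x)\|^2-\|Y(x)\|^2\big|\le4\tau\|Y(x)\|^2\quad\text{for all }x\in\R^N.
\end{equation}

Consider first the inner layers $t<L$ of the structured operator. Given $W_1,\dots,W_{t-1}$, the map $S_{t-1}\cdots S_1Y$ is polynomial of degree at most $2D+1$. View its values as matrices of size $2r_{t-1}\times2^{L-t}$, on which $S_t$ acts as left multiplication by $W_t$. We apply Lemma~\ref{lem:layer} with accuracy $\tau/L$ and failure probability $\eta'/L$. As $L\ge Q$, we have $D\le(BL)^C$ with $C$ independent of $C_0$. The condition of the lemma therefore holds once
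\[
r\ge CL^2Q^4(Q+\log L).
\]
This is true for $r=L^3$ and $C_0$ large. We now fix $C_0$.

Next apply Lemma~\ref{lem:layer}, with parameters $\tau$ and $\eta'$, to the last layer: to $W$ and $Y$ in the independent case, and to $W_L$ and $S_{L-1}\cdots S_1Y$ in the structured case. In both cases $D\le(BQ)^C$, so it suffices that
\[
m\ge C\delta^{-2}\big(kp\log(BQ)+\log(1/\eta)\big).
\]
The inequality $\log t\le t$, with $t=\log(B/\eta)/(kp)$, gives $kp\log\log(B/\eta)\le kp\log(kp)+\log(B/\eta)$. Since $p\le2d^2$, the required condition follows from \eqref{eq:m} for $C_1$ large.

The operator norm bounds of the layers multiply to at most $\Gamma$. The factors by which they change squared norms multiply to a number between $1-2\tau$ and $e^{2\tau}\le1+4\tau$. This proves \eqref{eq:stage3}.

\paragraph{Step 5: conclusion.}
Let $\nu\in\Sk$, and take $x$ as in \eqref{eq:stage2}. By \eqref{eq:stage1} and \eqref{eq:stage2}, $|\|Y(x)\|-1|\le4\tau$. By \eqref{eq:stage2} and \eqref{eq:stage3}, $\|\A\nu-SY(x)\|\le\tau$. Hence
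\[
(1-4\tau)^2-\tau\le\|\A\nu\|\le(1+4\tau)^2+\tau.
\]
As $\tau\le1/80$, we get $|\|\A\nu\|-1|\le10\tau$, and so $|\|\A\nu\|^2-1|\le40\tau=\delta$. The total failure probability is at most $5\eta'=\eta$. The operation count in Theorem~\ref{thm:structured} is read off the recursion in Definition~\ref{def:struct}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

\paragraph{First claim.}
Let $\theta_1,\dots,\theta_k$ range over disjoint open balls in the given open set, and let the weights range over the open simplex. These parameters form an open subset of $\R^{k(p+1)-1}$. They determine the mixture injectively, because exponentials of distinct polynomials vanishing at $0$ are linearly independent. By dominated convergence, the mixture depends continuously on them in MMD. By the RIP, its sketch is then a continuous injective function of the parameters. Invariance of domain gives $m\ge k(p+1)-1$.

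\paragraph{Second claim.}
The unit ball contains at least $s^{-d/2}$ points with mutual distances at least $\sqrt s$. Form $k$ disjoint groups of $n=\lfloor s^{-d/2}/k\rfloor\ge4s^{-d/4}$ of these points. A word in $\{1,\dots,n\}^k$ selects one point in each group, and hence a uniform mixture. A Hamming ball of radius $k/2$ contains at most $2^kn^{k/2}$ words. A greedy choice thus gives at least $(n/4)^{k/2}\ge s^{-kd/8}$ words at mutual Hamming distance at least $k/2$.

Between distinct points the kernel is at most $e^{-1/(2s)}\le1/(4k)$. So the Gram matrix of any $2k$ points has its eigenvalues in $[1/2,3/2]$. The difference of two selected mixtures has between $k$ and $2k$ atoms, of weights $\pm1/k$, so its squared MMD lies in $[1/(2k),3/k]$. The squared distances between the sketches therefore lie in $[1/(4k),9/(2k)]$. Comparing volumes in $\R^m$ gives $s^{-kd/8}\le(1+2\sqrt{18})^m\le10^m$. \qed

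\end{document}
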